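# A Sharp Rank Threshold for Bregmanized Operator Splitting in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract** The inexact Uzawa method of Zhang, Burger and Osher completes a matrix of rank $r$ by repeated singular value shrinkage with a parameter $\mu$. We determine asymptotically the smallest $\mu$ for which no iterate has rank above $r$. We consider unit step sizes, the zero initial matrix, and a noiseless $n\times n$ target whose rank, coherence and condition number are $n^{o(1)}$. Entries are observed independently with probability $p$. For fixed $\eta>0$ and $n^{-1/4+\eta}\le p\le 1-\eta$, there is a sharp threshold at $c(p)\sigma_{r+1}(b)$, where $b$ is the zero-filled data matrix and $c(p)$ is explicit. The exponent $1/4$ is optimal. For $n^{-1/3+\eta}\le p\le n^{-1/4-\eta}$, the smallest such $\mu$ is larger by a power of $n$, and we find it with its exact constant.

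**Keywords** Bregman iteration · Inexact Uzawa methods · Matrix completion · Douglas–Rachford splitting · Phase transition

## 1 Introduction

The goal of this paper is to find the value of the shrinkage parameter at which the iterates of a convex matrix completion method cease to be of low rank. Let $M\in\mathbb R^{n\times n}$ have rank $r$. Let $P$ be the projection that keeps the observed entries and sets the others to zero, and put $b=PM$. Following Candès and Recht [3], one recovers $M$ by solving
$$\min_X\ \mu\|X\|_*\quad\text{s.t. } PX=b. \tag{1.1}$$
Bregman iteration [12] reduces (1.1) to a sequence of penalized problems. Taking one forward-backward step on each of them gives Bregmanized operator splitting (BOS) [14], which Zhang, Burger and Osher [15] analyzed as an inexact Uzawa method. With unit step sizes, their algorithm [15, (6.6)] is
$$\begin{cases}X^{k+1}=\operatorname{Shrink}_\mu(X^k-PX^k+Y^k),\\ Y^{k+1}=Y^k+b-PX^{k+1},\end{cases}\qquad X^0=0,\quad Y^0=b, \tag{1.2}$$
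where $\operatorname{Shrink}_\mu$ replaces each singular value $s$ by $\max(s-\mu,0)$. This is also Douglas–Rachford splitting [6] for (1.1), and a fixed-penalty form of the augmented Lagrangian method in [9].

The solution of (1.1) does not depend on $\mu$. The cost of (1.2) does, because a step requires as many singular triplets as the rank of the new iterate. In [15, Fig. 4], the rank rises and settles for $\mu=n$, whereas for $\mu=n/10$ it is first large and then falls. The second run needs fewer iterations but four times as much time. We call $\mu$ *safe* if $\operatorname{rank}X^k\le r$ for all $k$, and ask where the safe values begin.

Several earlier results concern the rank in nuclear norm methods. Cai, Candès and Shen [2] observed low rank iterates for linearized Bregman iteration with a large parameter. Under nondegeneracy conditions, Douglas–Rachford splitting eventually identifies the rank [8], and extragradient iterates have low rank near a solution [7]. McRae [11] bounds the rank of the matrix lasso solution under a restricted isometry property, and points out the lack of a guarantee for intermediate shrinkage iterates. Whole trajectories are analyzed in [5, 10] for nonconvex completion methods, where the rank is imposed. To our knowledge, the location of the transition in $\mu$ has not been studied.

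The first iterate shows that a safe $\mu$ is at least $\sigma_{r+1}(b)$. This condition is not sufficient in general. The iteration oscillates, and the oscillation amplifies the sampling noise by the factor
$$c(p)=\max_{k\ge0}\ \frac{(1-p)^{k/2}\,\big|\sin\big((k+1)\arcsin\sqrt p\big)\big|}{\sqrt p}. \tag{1.3}$$
Suppose that the rank, coherence and condition number of $M$ are $n^{o(1)}$, and that entries are sampled independently at rate $p$. For $n^{-1/4+\eta}\le p\le1-\eta$, we prove that $c(p)\sigma_{r+1}(b)$ separates the safe values from the unsafe ones, up to a factor $1+o(1)$.

For $n^{-1/3+\eta}\le p\le n^{-1/4-\eta}$, a different mechanism takes over. Oscillations of the singular vectors leave a quadratic term in the multiplier, which accumulates over about $1/p$ steps. We compute the smallest safe $\mu$ in this range too, although one interval of larger parameters is left undecided there.

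The paper is organized as follows. Section 2 reformulates the iteration and collects sampling estimates. Section 3 states the thresholds, and Section 4 proves them. Section 5 discusses the choice of $\mu$.

## 2 Primal-Dual Formulation

We write $\|\cdot\|$ for the spectral norm and $Y_i$ for row $i$ of $Y$. We set
$$\|Y\|_{2,\infty}=\max_i\|Y_i\|,\qquad \|Y\|_{rc}=\max(\|Y\|_{2,\infty},\|Y^\top\|_{2,\infty}).$$
Let $M=U\Sigma V^\top$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and singular vectors $u_l,v_l$. Put $Q_U=I-UU^\top$, $Q_V=I-VV^\top$, $\Pi^\perp Y=Q_UYQ_V$ and $\Pi=I-\Pi^\perp$. The range of $\Pi$ is denoted by $T$.

### 2.1 Basic Identities

Let $Z^{k+1}$ be the argument of the shrinkage in (1.2), let $Z^0=0$, and put $G^k=Z^k-X^k\in\mu\,\partial\|X^k\|_*$. The rank of $X^k$ is the number of singular values of $Z^k$ above $\mu$. With $P^c=I-P$,
$$Z^{k+1}=b+PG^k+P^cX^k=X^k+PA^k,\qquad A^k=(k+1)M-{\sum_{j\le k}}'X^j. \tag{2.1}$$
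A prime on a sum means that its last term is counted twice. All sequences vanish at negative indices.

For any matrices $D,\Gamma$,
$$\|P\Gamma+P^cD\|_F^2=\|D+\Gamma\|_F^2-\|PD\|_F^2-\|P^c\Gamma\|_F^2-2\langle D,\Gamma\rangle. \tag{2.2}$$
By monotonicity of the subdifferential, the map $Z^k\mapsto Z^{k+1}$ is therefore nonexpansive. In particular, $\|b-PX^k\|_F\le\|Z^{k+1}-Z^k\|_F\le\|b\|_F$.

The matrix $X^k(G^k)^\top$ is positive semidefinite, so $\|X_i^k\|^2+\|G^k_i\|^2\le\|Z_i^k\|^2$. Then (2.1) gives
$$\|X^k_i\|,\ \|G_i^k\|\le\|Z^k_i\|\le k\|b_i\|, \tag{2.3}$$
and the same holds for columns.

Let $G\in\mu\,\partial\|X\|_*$, $\|B\|\le\mu$, and $\bar X=U\operatorname{diag}(s)V^\top$ with $s\ge0$. Then
$$\langle G-UBV^\top,X\rangle\ge\mu\|\Pi^\perp X\|_*,\qquad \langle\mu UV^\top-G,\bar X\rangle\ge\frac{\min_l s_l}{4\mu}\|\Pi G-\mu UV^\top\|_F^2. \tag{2.4}$$
The first inequality follows from $\|X\|_*\ge\|U^\top XV\|_*+\|\Pi^\perp X\|_*$. For the second, both $\|Gv_l-\mu u_l\|^2$ and $\|G^\top u_l-\mu v_l\|^2$ are at most $2\mu(\mu-u_l^\top Gv_l)$, and we sum over $l$.

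Finally, if $C=U^\top YV$ is invertible, define
$$L=Q_UYVC^{-1},\qquad R=Q_VY^\top UC^{-\top},\qquad S(Y)=\Pi^\perp Y-LCR^\top .$$
Block elimination gives
$$Y=(I+LU^\top)\big(UCV^\top+S(Y)\big)(I+VR^\top). \tag{2.5}$$
If $\|L\|,\|R\|=o(1)$ and $\|S(Y)\|\le\sigma_r(C)$, it follows that
$$\sigma_r(Y)=(1+o(1))\sigma_r(C),\qquad \sigma_{r+1}(Y)=(1+o(1))\|S(Y)\|.$$
If $Y$ has rank $r$, then $S(Y)=0$ and $Y=(U+L)C(V+R)^\top=YV(V+R)^\top$.

### 2.2 The Sampling Model

**Assumption (A)** The matrix $M=M_n$ satisfies $\|U\|_{2,\infty}^2,\|V\|_{2,\infty}^2\le\nu r/n$, and
$$\Lambda:=\nu r(\sigma_1/\sigma_r)\log n=n^{o(1)}.$$
Each entry is observed independently with probability $p$, where $n^{-1/3+\eta}\le p\le1-\eta$ for a fixed $\eta>0$.

Except in the statements of the two theorems, we scale $M$ and $\mu$ so that $\sigma_1=1$. We write $f\prec g$, or $f=O_\prec(g)$, if $f\le\Lambda^{C_0}g$ for large $n$ with an absolute constant $C_0$. For matrices, $O_\prec$ refers to the spectral norm. All such bounds are uniform in $k$, $i$ and $\mu$. Put
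$$q=1-p,\qquad \xi=(np^3)^{-1/2}\le n^{-3\eta/2},\qquad \rho=\xi\sqrt p=\frac1{p\sqrt n},\qquad\varepsilon=\xi p=\frac1{\sqrt{np}}.$$
Let $\Omega$ be the $0$–$1$ matrix of observed positions, let $P_i=\operatorname{diag}(\Omega_i)$, and define
$$\mathcal E=P-pI,\qquad W=\mathcal EM,\qquad W_\perp=\Pi^\perp W,\qquad \Xi=Q_U\,b\,V\Sigma^{-1}U^\top b\,Q_V .$$
In the definition of $\Xi$, one may replace $b$ by $W$.

**Lemma 2.1** *Under (A), the following statements and their transposed versions hold with probability tending to one.*

1. *Each row of $\Omega$ has at most $2np$ ones. Moreover, $\|\Omega-p\mathbf 1\mathbf 1^\top\|\prec\sqrt{np}$ and $\|V^\top P_iV-pI\|\prec n^{-1/2}$.*
2. *$\|\Pi\mathcal EY\|_F\prec\varepsilon p\|Y\|_F$ for all $Y\in T$.*
3. *$\varepsilon p\prec\|W_\perp\|\le\|W\|\prec\varepsilon p$, and $\sigma_{r+1}(b)=(1+o(1))\|W_\perp\|$.*
4. *$p/n\prec\|\Xi\|\prec p/n$.*

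*Proof* Part 1 follows from the Chernoff, matrix Bernstein [13] and Hoeffding inequalities. Part 2 is [3, Theorem 4.1]. That theorem bounds the operator norm of $p^{-1}\Pi\mathcal E\Pi$, with probability tending to one, by a constant times $\sqrt{\nu r\log n/(np)}$, provided this bound is below one.

The identity $\mathcal E(xy^\top)=\operatorname{diag}(x)(\Omega-p\mathbf 1\mathbf 1^\top)\operatorname{diag}(y)$ gives, for all $n\times r$ matrices $J,J'$,
$$\|\mathcal E(JJ'^\top)\|\prec\sqrt{np}\,\|J\|_{2,\infty}\|J'\|_{2,\infty},\qquad \|\mathcal E(JJ'^\top)V\|\prec\sqrt p\,\|J\|_{2,\infty}\|J'\|. \tag{2.6}$$
Thus $\|W\|\prec\varepsilon p$ and $\|\Xi\|\prec p/n$. By part 2, $\|\Pi W\|_F\prec\varepsilon p$ and
$$\|W\|_F^2=(1-2p)\|b\|_F^2+p^2\|M\|_F^2=(1+o(1))pq\|M\|_F^2.$$
Hence $\|W_\perp\|^2\ge pq/(2n)$. Since $S(b)=W_\perp+O_\prec(\varepsilon^2p)$, part 3 follows from (2.5).

For a unit vector $z\in\mathbb R^r$,
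$$\mathbb E\|WVz\|^2=pq\sum_j\|V_j\Sigma\|^2(V_jz)^2\ge pq\sigma_r^2\sum_j(V_jz)^4\ge pq\sigma_r^2/n .$$
The rows of $WV$ are independent, and their entries have fourth moments $O_\prec(p^2/n^4)$. So the entries of $(WV)^\top WV$ have variance $O_\prec(p^2/n^3)$. The entries of $U^\top WV$ have mean zero and variance $O_\prec(p/n^2)$. Chebyshev's inequality now gives $\sigma_r(Q_UWV)^2\ge pq\sigma_r^2/(2n)$. The same bound holds for $Q_VW^\top U$, and part 4 follows. □

We work on this event from now on. For $Y\in T$ we have $\frac p2\|Y\|_F^2\le\|PY\|_F^2\le2p\|Y\|_F^2$. Incoherence gives $\|Q_UJ\|_{2,\infty},\|Q_VJ\|_{2,\infty}\prec\|J\|_{2,\infty}$. Writing $\Pi Y=YVV^\top+U(Q_VY^\top U)^\top$, we obtain for every $Y$
$$\|\Pi Y\|_{rc}\prec\|YV\|_{2,\infty}+\|Y^\top U\|_{2,\infty},\qquad \|\mathcal E\Pi Y\|\prec\sqrt p\,\|\Pi Y\|_{rc}. \tag{2.7}$$

## 3 The Two Thresholds

Taking differences in (2.1), we get for $k\ge0$
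$$X^{k+1}-2qX^k+qX^{k-1}=pM-(G^{k+1}-G^k)+\mathcal E(M-2X^k+X^{k-1}). \tag{3.1}$$
Let $\theta=\arcsin\sqrt p$ and $g_k=q^{k/2}$. For $k\ge0$ define
$$a_k=\frac{g_k\sin(k+1)\theta}{\sqrt p},\qquad x_k=1-g_k\cos k\theta,\qquad y_k=\frac{\partial x_k}{\partial p}=\frac{ka_k}{2q},\qquad d_k=a_k-a_{k-1}.$$
The recurrence $z_{k+1}-2qz_k+qz_{k-1}=f_k$ with $z_0=z_{-1}=0$ has the solution $z_k=\sum_{j<k}a_{k-1-j}f_j$. Direct substitution shows that $x_k$ is the solution for $f_k=p$. Hence
$$x_k=p\sum_{j<k}a_j,\qquad d_k=1-2x_k+x_{k-1},\qquad |d_k|\prec g_k.$$
Differentiation in $p$ shows that $y_k$ is the solution for $f_k=d_k$.

If the term containing $\mathcal E$ is dropped, (3.1) can be solved explicitly. Let $x(s)$ be the piecewise linear interpolant of $x_k$, with $x(s)=0$ for $s\le0$, and put
$$\bar X^k=\sum_l\sigma_l\,x\Big(k-\frac{\mu}{p\sigma_l}\Big)u_lv_l^\top,\qquad \bar G^k=\sum_l\min(\mu,kp\sigma_l)\,u_lv_l^\top. \tag{3.2}$$
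Since $x\ge0$, we have $\bar G^k\in\mu\,\partial\|\bar X^k\|_*$. Since
$$x(s+1)-2qx(s)+qx(s-1)=p\min\big(1,\max(s+1,0)\big),$$
the pair (3.2) satisfies (3.1) without its last term. Equivalently,
$$\bar X^{k+1}+\bar G^{k+1}=\bar X^k+p\bar A^k, \tag{3.3}$$
where $\bar A^k$ is formed from $\bar X^j$ as in (2.1).

Note that $c(p)=\max_k|a_k|$. The two thresholds are
$$\mu_1=c(p)\,\sigma_{r+1}(b),\qquad \mu_2=c_0\frac{\|\Xi\|}{p^3},\qquad c_0=\frac14\int_0^\infty t^2\Big(1-\sqrt{1-e^{-t}}\Big)dt\approx0.259 .$$

**Theorem 3.1** *Assume (A) and $p\ge n^{-1/4+\eta}$, and fix $\beta\in(0,1)$. With probability tending to one, the following hold simultaneously for all $\mu>0$.*

- *If $\mu\le(1-\beta)\mu_1$, then some iterate of (1.2) has rank greater than $r$.*
- *If $\mu\ge(1+\beta)\mu_1$, then $\mu$ is safe and $X^k\to M$.*

**Theorem 3.2** *Assume (A) and $p\le n^{-1/4-\eta}$, and fix $\beta\in(0,1)$. With probability tending to one, $n^{\eta}\mu_1\le\mu_2\le n^{-2\eta}p\sigma_1$, and the following hold simultaneously for all $\mu>0$.*

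- *If $\mu\le(1-\beta)\mu_2$, then some iterate of (1.2) has rank greater than $r$.*
- *If $(1+\beta)\mu_2\le\mu\le n^{-\eta}p\sigma_1$, or if $\mu\ge n^{\eta}\sigma_1/(p\sqrt n)$, then $\mu$ is safe and $X^k\to M$.*

We record the size of these quantities.

- We have $a_0=1$, $a_1=2q$ and $|a_k|\le g_k/\sqrt p$. Hence $c(p)=1$ exactly when $p\ge1/2$. In that range, the first iterate determines the threshold.
- Taking $(k+1)\theta$ close to $\pi/2$ shows that $c(p)\sqrt p\to1$ as $p\to0$.
- By Lemma 2.1, $\mu_1$ and $\mu_2$ agree with $n^{-1/2}$ and $\rho^2=1/(np^2)$, respectively, up to powers of $\Lambda$. These orders cross at $p=n^{-1/4}$.

## 4 Rank Analysis

Throughout this section,
$$D^k=\Pi X^k-\bar X^k,\qquad N^k=\Pi^\perp X^k,\qquad H^k=\Pi G^k-\bar G^k .$$

### 4.1 Large Parameters

**Proposition 4.1** *On the event of Lemma 2.1, for large $n$, every $\mu\ge n^\eta\rho$ is safe and gives $X^k\to M$.*

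*Proof* Let $Y_0=\mu P\big((\Pi P\Pi)^{-1}-p^{-1}\big)(UV^\top)$, with the inverse taken on $T$. Then $\|Y_0\|_F\prec\mu\rho$ and $\Pi Y_0=-(\mu/p)\Pi\mathcal E(UV^\top)$. Put
$$F^k=\mathcal E\bar A^{k-1}+Y_0,\qquad \hat Z^k=\bar X^k+\bar G^k+F^k=\bar X^{k-1}+P\bar A^{k-1}+Y_0 .$$
Substitution shows that $\hat Z^{k+1}=b+P(\bar G^k+F^k)+P^c\bar X^k$. Set $e_k=\|P(X^k-\bar X^k)\|_F$. Then $e_0=0$, and $e_k\le\|b\|_F+\|P(M-\bar X^k)\|_F\prec\sqrt p$. By (2.2), (2.4) and $\langle\bar G^k-G^k,\bar X^k\rangle\ge0$,
$$\|Z^{k+1}-\hat Z^{k+1}\|_F^2\le\|Z^k-\hat Z^k\|_F^2-e_k^2-2\mu\|N^k\|_*+2\langle F^k,D^k+N^k\rangle. \tag{4.1}$$

By (3.3) and (2.6), $\|F^k\|\prec\varepsilon+\mu\rho$. Also,
$$\Pi F^k=p^{-1}\Pi\mathcal E(\bar X^k-\bar X^{k-1})+p^{-1}\Pi\mathcal E(\bar G^k-\mu UV^\top).$$
Denote the Frobenius norms of these two terms by $f_k$ and $f'_k$. Since $x_{k+1}-x_k=pa_k$ and $\sum a_k^2\le p^{-2}$, we have $f_k\prec\varepsilon\sqrt p$ and $\sum f_k^2\prec\varepsilon^2$. We also have $f_k'\prec\varepsilon\mu$, and $f_k'=0$ for $k\ge\mu/(p\sigma_r)$.

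Insert $\|D^k\|_F\le\sqrt{2/p}\,(e_k+\|N^k\|_*)$ in the last term of (4.1). The resulting coefficient of $\|N^k\|_*$ is $O_\prec(\varepsilon+\mu\rho)=o(\mu)$. Therefore
$$2\langle F^k,D^k+N^k\rangle\le\mu\|N^k\|_*+\tfrac12e_k^2+4f_k^2/p+\sqrt{8/p}\,f_k'e_k .$$
Summing (4.1) gives
$$\sup_k\|Z^k-\hat Z^k\|_F^2+\sum_k\big(e_k^2+\mu\|N^k\|_*\big)\prec\mu^2\rho^2+\rho^2+\xi\mu^2 .$$
Thus $Z^k$ is within $o(\mu)$ in spectral norm of $\bar X^k+\bar G^k$, which has rank at most $r$. Hence $\sigma_{r+1}(Z^k)<\mu$ for all $k$. Finally $e_k\to0$ and $N^k\to0$, so $D^k\to0$ and $X^k\to M$. □

### 4.2 Small Parameters

Near the threshold, the Frobenius error above exceeds $\mu$. We therefore need to show that the error is spread over many rows and columns. Put
$$K=\lceil(\log n)^2/p\rceil,\qquad t_k=pk.$$
The next lemma uses the leave-one-out idea of [5, 10]. Here the comparison of trajectories follows directly from nonexpansiveness.

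**Lemma 4.2** *Under (A), with probability tending to one, for all $0<\mu\le1$, $1\le k\le K$ and all $i$, the matrix $w=Q_V(X^k)^\top U$ satisfies*
$$\|V^\top P_iw\|\prec n^{-1/2}(t_k+\|w\|),\qquad\|P_iw\|\prec\varepsilon t_k+\sqrt p\,\|w\| .$$
*The same holds for the transposed problem.*

*Proof* Round $\mu$ up to a multiple $\tilde\mu$ of $n^{-2}$. Run (1.2) with parameter $\tilde\mu$ and with row $i$ of $b$ set to zero. This gives $\tilde X^k$ and a corresponding $\tilde w$. By (2.3), row $i$ stays zero throughout this run. Hence, for each grid value $\tilde\mu$, the matrix $\tilde w$ is independent of $\Omega_i$.

We have $\|b\|_{rc}\prec\varepsilon p$. Changing $\mu$ to $\tilde\mu$ changes a shrinkage by at most $n^{-3/2}$ in Frobenius norm. Nonexpansiveness therefore gives
$$\|w-\tilde w\|\le k\|b_i\|+(k+1)n^{-3/2}\prec\varepsilon t_k.$$
The column version of (2.3) gives $\|\tilde w\|_{2,\infty}\prec\varepsilon t_k$.

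Condition on the other rows of $\Omega$, and note that $V^\top\tilde w=0$. The Hoeffding and Bernstein inequalities give, with probability at least $1-n^{-10}$,
$$\|V^\top P_i\tilde w\|\prec n^{-1/2}\|\tilde w\|,\qquad\|P_i\tilde w\|^2\prec p\|\tilde w\|^2+\|\tilde w\|_{2,\infty}^2 .$$
Take a union bound over $i,k,\tilde\mu$, and use $\|P_iV\|\prec\sqrt p$ to pass from $\tilde w$ to $w$. □

The remaining arguments are deterministic, on the events of Lemmas 2.1 and 4.2 and for large $n$. Put $\omega_0=0$ and, for $k\ge1$,
$$\omega_k=\frac{y_k^2}{x_k},\qquad h_k=\omega_k-q\omega_{k-1}+p\sum_{j<k}\omega_j .$$

**Proposition 4.3** *Let $0<\mu\le n^{-\eta}p$ and $1\le k\le K$. If $\operatorname{rank}X^j\le r$ for all $j<k$, then $\sigma_r(Z^k)>\mu$ and*
$$\sigma_{r+1}(Z^k)=(1+o(1))\,\|a_{k-1}W_\perp-h_k\Xi\|+O_\prec\big(n^{-\eta/2}(n^{-1/2}+\rho^2)\big). \tag{4.2}$$
*If also $\operatorname{rank}X^k\le r$, then*
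$$\|X^k-x_kM\|_F+\|H^k\|_F\prec n^{-\eta}g_k. \tag{4.3}$$

*Proof* For these $\mu$ and for $k\ge1$, formula (3.2) becomes
$$\bar X^k=x_kM-\mu a_{k-1}UV^\top,\qquad \bar G^k=\mu UV^\top.$$
We have $x_k\ge1-e^{-t_k/2}$ and $|a_{k-1}|\le k$. Hence, for $1\le k\le K$,
$$p\le t_k\prec x_k\le2,\qquad\mu|a_{k-1}|\le n^{-\eta}t_k,\qquad\|y_k\Pi W\|_F\prec\rho t_kg_k .$$
Put $B^j=\Pi\mathcal E(X^j-x_jM)$. Project (3.1) onto $T$, subtract the equation for $\bar X^k$, and solve the recurrence. This gives
$$D^k+H^k=y_k\Pi W-\sum_{j<k}a_{k-1-j}(2B^j-B^{j-1})-\sum_{j<k}d_{k-j}H^j. \tag{4.4}$$
The left side equals $\Pi Z^k-\bar X^k-\bar G^k$.

Let $\tau=\xi/\sqrt n$. We call step $j\ge1$ *regular* if $\operatorname{rank}X^j=r$ and
$$\|D^j-y_j\Pi W\|_F\le n^{-\eta/2}\rho t_jg_j,\qquad\|D^j\|_{rc}\le n^{\eta/2}\tau t_j,\qquad\|H^j\|_{rc}\le n^{\eta/4}p\tau. \tag{4.5}$$
Assume that steps $1,\dots,k-1$ are regular. We prove (4.2), and then show that step $k$ is regular if $\operatorname{rank}X^k\le r$. Only the explicit bounds (4.5) are carried through the induction, so the constants in $\prec$ do not accumulate.

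*Step 1: consequences of regularity.* Fix a regular step $j$ and omit its index. Let $C,L,R$ be the matrices of (2.5) for $X$. Then
$$\|D\|_F\prec\rho tg,\qquad C=x\Sigma+O_\prec(n^{-\eta}t),\qquad\|C^{-1}\|\prec1/t .$$
Thus $\|L\|,\|R\|\prec\rho g$ and $\|L\|_{2,\infty},\|R\|_{2,\infty}\prec n^{\eta/2}\tau$. Lemma 4.2 gives
$$\|V^\top P_iR\|\prec n^{-1/2},\qquad\|P_iR\|\prec\varepsilon. \tag{4.6}$$
Since $X$ has rank $r$, we have $N=(Q_UDV)C^{-1}(U^\top DQ_V)$. By (4.5) and (2.6),
$$N=\omega\,\Xi+O_\prec(n^{-\eta/2}\rho^2),\qquad\|\mathcal EN\|\prec\sqrt{np}\,n^\eta\tau^2\le n^{-\eta/2}p\rho^2. \tag{4.7}$$

We also have $\|N\|_*\prec\|D\|_F^2/t$. The two inequalities (2.4) give
$$\frac t\mu\|H\|_F^2\prec\langle G-\mu UV^\top,X-\bar X\rangle\le\|H\|_F\|D\|_F+\mu\|N\|_* ,$$
and therefore
$$\|H\|_F\prec(\mu/t)\|D\|_F. \tag{4.8}$$
The proof of (4.8) uses only $\operatorname{rank}X=r$ and $\|C^{-1}\|\prec1/t$. At a regular step it yields $\|H\|_F\prec\mu\rho g$.

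Next we bound $B^j$. Write $X-xM=(D-\mu a_{j-1}UV^\top)+N$. Apply Lemma 2.1(2) to the first term. Apply the second bound in (2.6), and its transpose, to $N$. This gives
$$\|B^j\|_F\prec\varepsilon p\big(\rho+\mu/\sqrt p+n^{\eta/2}\xi\rho\big)g_j\prec n^{-\eta}\varepsilon p\,g_j. \tag{4.9}$$
For the rows, $\|X_iV\|\prec n^{-1/2}$ and
$$(\mathcal EX)_iV=X_iV\big(V^\top P_iV-pI+R^\top P_iV\big)=O_\prec(1/n).$$
The same argument applies to the columns, and to $M$ in place of $X$. By (2.7),
$$\|B^j\|_{rc},\ \|\Pi W\|_{rc}\prec1/n. \tag{4.10}$$

*Step 2: the tangent part at step $k$.* We insert these bounds in (4.4), using $|a_j|\le g_j/\sqrt p$ and $|d_j|\prec g_j$. The result is
$$\|D^k+H^k-y_k\Pi W\|_F\prec n^{-\eta}\rho t_kg_k,\qquad\|D^k+H^k\|_{rc}\prec n^{\eta/4}\tau t_k. \tag{4.11}$$
For $m<k$, summation of (4.4) gives
$$\sum_{j\le m}D^j=\sum_{j<m}\frac{x_{m-j}}p\big(d_j\Pi W-2B^j+B^{j-1}\big)-\sum_{j\le m}a_{m-j}H^j .$$
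By (4.5) and (4.10), this matrix has $rc$-norm $O_\prec(n^{\eta/4}\xi\varepsilon)$. Now
$$A^{k-1}=a_{k-1}M-{\sum_{j<k}}'\big(D^j-\mu a_{j-1}UV^\top+N^j\big),$$
and the partial sums of $a_j$ are bounded by $2/p$. Consequently,
$$\|\Pi A^{k-1}-a_{k-1}M\|_{rc}\prec n^{-\eta}\varepsilon,\qquad\|A^{k-1}V\|_{2,\infty}\prec\varepsilon. \tag{4.12}$$

*Step 3: the first discarded singular value.* By (2.7), (4.7) and (4.12),
$$\mathcal EA^{k-1}=a_{k-1}W+O_\prec\big(n^{-\eta}n^{-1/2}+n^{-\eta/2}\rho^2\big).$$
By (2.1),
$$\Pi^\perp Z^k=N^{k-1}-p{\sum_{j<k}}'N^j+\Pi^\perp\mathcal EA^{k-1}.$$
By (4.11), $U^\top Z^kV=x_k\Sigma+O_\prec(n^{-\eta}t_k)$, and the off-diagonal blocks of $Z^k$ are those of $y_kW$ up to $O_\prec(n^{-\eta}\rho t_k)$. As in (4.7), the term subtracted from $\Pi^\perp Z^k$ in $S(Z^k)$ is then $\omega_k\Xi+O_\prec(n^{-\eta/2}\rho^2)$. Altogether,
$$S(Z^k)=a_{k-1}W_\perp-h_k\Xi+O_\prec\big(n^{-\eta/2}(n^{-1/2}+\rho^2)\big).$$
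Since $\omega_j\prec p^{-3}$, we have $\|S(Z^k)\|\prec n^{-1/2}+\rho^2\le2\xi p$. On the other hand, $p\prec\sigma_r(U^\top Z^kV)$, and the factors $L,R$ of $Z^k$ are $O_\prec(\rho)$. So (2.5) proves (4.2) and $\sigma_r(Z^k)>\mu$.

*Step 4: closing the induction.* Suppose $\operatorname{rank}X^k\le r$. By Step 3 the rank equals $r$. We omit the index $k$. Since $\|G\|\le\mu$, the matrix $C=U^\top XV$ satisfies $\|C^{-1}\|\prec1/t$. Then (4.8) gives $\|H\|_F\prec n^{-\eta}\|D\|_F$. Together with (4.11), this proves the first bound in (4.5). It also gives $\|L\|,\|R\|\prec\rho$, $\|H\|_F\prec\mu\rho$, (4.3) and (4.6).

It remains to bound $\lambda=\|D\|_{rc}/t$ and $\|H\|_{rc}$. We have $\|L\|_{2,\infty}\prec\lambda$ and $\|X_iV\|\prec n^{-1/2}+\lambda$. The subgradient $G$ maps the row space of $X$ into its column space. Hence $G(V+R)=(U+L)U^\top G(V+R)$, that is,
$$HV=U\big(U^\top G(V+R)-\mu I\big)+LU^\top G(V+R)-GR .$$
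It follows that $\|H_iV\|\prec\mu\rho/\sqrt n+\mu\lambda+\|G_iR\|$.

Let $R^j$ be the matrix $R$ at step $j$, with $R^0=0$. From $G=X^{k-1}-X+PA^{k-1}$ we obtain
$$G_iR=(X^{k-1}_iV)(R^{k-1})^\top R-(X_iV)R^\top R+(A_i^{k-1}V)V^\top P_iR-{\sum_{j<k}}'(X^j_iV)(R^j)^\top P_iR .$$
By (4.6) and (4.12),
$$\|G_iR\|\prec(n^{-1/2}+\lambda)\rho^2+\frac{\varepsilon}{\sqrt n}+\frac{K\varepsilon^2}{\sqrt n}\prec p\tau+\rho^2\lambda .$$
Here we used $\varepsilon/\sqrt n=p\tau$ and $K\varepsilon^2\prec\rho^2\le\varepsilon$. The columns are treated in the same way, so (2.7) gives
$$\|H\|_{rc}\prec p(\tau+n^{-\eta}\lambda).$$
By (4.11) and $t\ge p$, we get $\lambda\prec n^{\eta/4}\tau+n^{-\eta}\lambda$. Hence $\lambda\prec n^{\eta/4}\tau$ and $\|H\|_{rc}\prec p\tau$. For large $n$, these imply the other two bounds in (4.5). □

### 4.3 Location of the Threshold

**Lemma 4.4** *If $p\to0$, then $p^3h_K\to c_0$ and $p^3\max_{k\le K}|h_k|\to c_0$. Under (A), $p^3h_K$ is always bounded away from zero for large $n$.*

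*Proof* We have
$$p^3\omega_k=\frac{t_k^2q^{k-2}\sin^2(k+1)\theta}{4(1-q^{k/2}\cos k\theta)}=O\big(t_k(1+t_k)e^{-t_k}\big).$$
As $p\to0$, this equals $\Phi(t_k,k\theta)+o(1)$ uniformly in $k$, where
$$\Phi(t,\varphi)=\frac{t^2e^{-t}\sin^2\varphi}{4(1-e^{-t/2}\cos\varphi)},\qquad\Phi(0,\varphi)=0 .$$
The function $\Phi$ is uniformly continuous, so $p^3(\omega_k-q\omega_{k-1})\to0$ uniformly in $k$.

Group the terms of $p\sum_jp^3\omega_j$ into blocks of $\lceil2\pi/\theta\rceil$ indices. Within a block, $t_j$ changes by $O(\sqrt p)$, while $j\theta$ runs through one period. By the exponential bound above and $pK\to\infty$, the sum over $j<K$ tends to the integral in $t$ of the angular mean of $\Phi$. This integral is $c_0$, because
$$\frac1{2\pi}\int_0^{2\pi}\frac{\sin^2\varphi}{1-z\cos\varphi}\,d\varphi=\frac{1-\sqrt{1-z^2}}{z^2}\qquad(0<z<1).$$
The partial sums are nondecreasing, which proves both limits. The last claim follows from these limits and from $h_K\ge p\omega_1-\omega_{K-1}=1-o(1)$. □

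The next statement covers the whole range of (A), including the crossover near $p=n^{-1/4}$.

**Proposition 4.5** *Let $\mu_*=\max_{1\le k\le K}\|a_{k-1}W_\perp-h_k\Xi\|$, and fix $\beta\in(0,1)$. No $\mu\le(1-\beta)\mu_*$ is safe. If $(1+\beta)\mu_*\le\mu\le n^{-\eta}p$, then $\operatorname{rank}X^k=r$ for all $k\ge1$, and $X^k\to M$.*

*Proof* By Lemmas 2.1 and 4.4, the choice $k=K$ gives $\rho^2\prec\mu_*$, since $a_{K-1}$ is smaller than any power of $1/n$. As $\max_k|h_k|\,\|\Xi\|\prec\rho^2$, the triangle inequality then gives $n^{-1/2}\prec c(p)\|W_\perp\|\prec\mu_*$. Thus
$$n^{-1/2}+\rho^2\prec\mu_*\prec n^{-1/2}+\rho^2 .$$
In particular, $\mu_*\le n^{-\eta}p$, and the error term in (4.2) is $o(\mu_*)$.

Suppose that some $\mu\le(1-\beta)\mu_*$ were safe. At the maximizing index, (4.2) would give $\sigma_{r+1}(Z^k)>\mu$, a contradiction.

Now let $(1+\beta)\mu_*\le\mu\le n^{-\eta}p$. Induction with Proposition 4.3 gives $\sigma_{r+1}(Z^k)\le(1+o(1))\mu_*$ and $\operatorname{rank}X^k=r$ for $1\le k\le K$. By (4.3), the matrices $X^{K-1}-M$, $X^K-M$ and $H^K$ are smaller than any power of $1/n$. So is $P^cG^K=P^c(X^{K-1}-X^K)$. Define
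$$Y_*=PG^K+P(\Pi P\Pi)^{-1}\big(\mu UV^\top-\Pi PG^K\big),\qquad Z_*=M+Y_* .$$
Then $PY_*=Y_*$, $\Pi Y_*=\mu UV^\top$ and $\|Z^K-Z_*\|_F\le n^{-9}$.

The matrix $Z_*$ is block diagonal, with blocks $\Sigma+\mu I$ and $\Pi^\perp Y_*$. Since $\sigma_{r+1}(Z_*)\le(1+o(1))\mu_*<\mu$, we have $\|\Pi^\perp Y_*\|<\mu$. Thus $\operatorname{Shrink}_\mu Z_*=M$, and $Z_*$ is a fixed point of (2.1). Nonexpansiveness gives $\|Z^k-Z_*\|_F\le n^{-9}$ for all $k\ge K$, so the rank remains $r$.

Finally, (2.2) and (2.4), applied with this fixed point, show that
$$\sum_k\Big(\|P(X^k-M)\|_F^2+\big(\mu-\|\Pi^\perp Y_*\|\big)\|N^k\|_*\Big)<\infty .$$
Since $P$ is injective on $T$, it follows that $X^k\to M$. □

*Proof of Theorem 3.1* Here $\rho^2\le n^{-1/2-2\eta}$, so the terms $h_k\Xi$ are negligible in $\mu_*$. By Lemma 2.1,
$$\mu_*=(1+o(1))c(p)\|W_\perp\|=(1+o(1))\mu_1.$$
Moreover $n^\eta\rho\le n^{-\eta}p$, so the ranges of Propositions 4.1 and 4.5 meet. Applying them, with $\beta/2$ in place of $\beta$, proves both claims. □

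*Proof of Theorem 3.2* Here $n^{-1/2+2\eta}\le\rho^2\le n^{-3\eta}p$, which gives the stated bounds on $\mu_2$. The terms $a_{k-1}W_\perp$ are now negligible, and Lemma 4.4 gives $\mu_*=(1+o(1))\mu_2$. Propositions 4.1 and 4.5 conclude the proof in the same way. □

## 5 Application to the Choice of $\mu$

In the setting of Theorem 3.1, the rule
$$\mu=(1+\beta)\,c(p)\,\sigma_{r+1}(b) \tag{5.1}$$
uses only $p$, $r$ and one partial singular value decomposition of the data. The theorem holds simultaneously for all $\mu$, so it applies to this data-dependent choice. Every $Z^k$ is then the sum of a matrix of rank at most $r$ and a matrix supported on the observed entries. Its $r$ leading singular triplets give the shrinkage exactly.

The rule also avoids the initial stagnation caused by a large parameter. By (4.3),
$$\|X^k-M\|_F=\big(|\cos k\theta|+o(1)\big)(1-p)^{k/2}\|M\|_F,\qquad1\le k\le K.$$
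A decay factor equal to the cosine of a principal angle is known for Douglas–Rachford splitting on two subspaces [1], and in the final phase of basis pursuit [4]. Under (5.1), the factor $\cos\theta=\sqrt{1-p}$ applies from the first step.

In the experiment of [15, Fig. 4], $n=1000$, $r=10$ and $p=0.12$, so $c(p)=a_3\approx2.35$. For standard Gaussian factors, the rough estimate $\sigma_{r+1}(b)\approx2\sqrt{nrp(1-p)}\approx65$ gives $\mu_1\approx150$. This lies between the values $100$ and $1000$ used there. The comparison is only illustrative, since our results are asymptotic.

## 6 Conclusions

We have located the smallest shrinkage parameter for which BOS with unit step sizes never exceeds the rank of the target, under Assumption (A). Above the sampling rate $n^{-1/4}$, it is determined by amplified sampling noise and can be computed from the data. Between $n^{-1/3}$ and $n^{-1/4}$, it is determined by a quadratic term that accumulates in the multiplier. In this second range, we have not decided whether the parameters between $n^{-\eta}p\sigma_1$ and $n^\eta\sigma_1/(p\sqrt n)$ are safe. The threshold for sampling rates below $n^{-1/3}$, and for other step sizes, also remains open.
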